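\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}

\title[Short proofs for frozen CMS models]{Short proofs and corrected rates for frozen Calogero-Moser-Sutherland particle models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At temperature zero, Calogero-Moser-Sutherland particle models are governed by ODEs with special solutions built from the zeros of classical orthogonal polynomials. A paper of Voit relates these ODEs to inverse heat equations and estimates how fast the special solutions attract the others. We derive all of these relations, in both directions and with two misprints corrected, from one interpolation identity. We also give short proofs of the attraction. In the compact Jacobi and torus cases our rates are at least as good as Voit's. In the Hermite and Laguerre cases the stretched exponential rates stated there are false for $N\ge3$ and $N\ge2$ particles respectively. Under the same assumptions (equal initial norms and, in the Hermite case, equal centers of mass) we prove explicit bounds of the optimal orders $t^{-1}$ and $t^{-3/2}$ instead.
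\end{abstract}

\maketitle

\section{Introduction}

Let $N$ ordered particles move in an interval $I$, so that their positions form a point of
$$C_N:=\{x\in I^N:\ x_1\le\ldots\le x_N\}.$$
When the inverse temperature tends to infinity, Dyson Brownian motions, Bessel processes of type B and Jacobi processes turn, after a change of the time scale, into solutions of the ODEs
\begin{align}
x_i'&=\sum_{j:\,j\ne i}\frac1{x_i-x_j}, && I=\mathbb R,\label{A}\\
x_i'&=\sum_{j:\,j\ne i}\Bigl(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Bigr)+\frac\nu{x_i}, && I=[0,\infty[,\label{B}\\
x_i'&=(p-q)-(p+q)x_i+2\sum_{j:\,j\ne i}\frac{1-x_ix_j}{x_i-x_j}, && I=[-1,1],\label{J}
\end{align}
where $\nu>0$ and $p,q>N-1$. By a \emph{path} we mean a continuous function on $[0,\infty[$ which is differentiable for $t>0$. A \emph{solution} is a path in $C_N$ which, for $t>0$, lies in the interior of $C_N$ and satisfies the ODE. In particular, solutions may start on the boundary.

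The zeros of the Hermite, Laguerre and Jacobi polynomials provide special solutions of \eqref{A}--\eqref{J}. Voit \cite{V} states two main results on the general solutions; all our references and comments concern the arXiv version of December 2023. The first result is that the special solutions attract the others, with explicit error bounds. The second is that a path is a solution precisely when $\prod_i(z-x_i(t))$, or $\prod_i(z^2-x_i(t)^2)$ for \eqref{B}, satisfies an inverse heat equation. A noncompact Jacobi model and a model on the torus are treated there as well.

Our aim is to obtain both results by shorter arguments. For the second one, \cite{V} computes model by model, and separately for the two implications. We replace these computations by a single identity between two polynomials of degree less than $N$, which is checked at $N$ points. We also show that the heat equation excludes collisions, a fact that is used without proof in \cite{V}.

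The first result cannot be proved in its printed form. Theorems 2.11 and 3.9 of \cite{V} assert errors of order $\sqrt t\,e^{-c\sqrt t}$ for \eqref{A} and \eqref{B}, and this is false for $N\ge3$ and $N\ge2$ respectively. For instance, the zeros of $z^3-(3t+7)z-6$ solve \eqref{A} and keep a distance of at least $6/(3t+7)$ from the special solution. Once the faulty step is repaired, the argument in \cite{V} shows only that the error does not increase; see Remark \ref{false-a}. Under the hypotheses of those two theorems we prove explicit bounds for all $t\ge0$, proportional to the initial distance, of the orders $t^{-1}$ and $t^{-3/2}$. For the above values of $N$ these orders cannot be improved. The proofs rest on the remark that any two solutions $x,y$ satisfy
$$(x-y)'=-L(x-y),\qquad (x+y)'=L(x+y)$$
with the same positive semidefinite matrix $L=L(t)$. The first equation alone gives attraction for \eqref{A} in three lines. Both equations together, combined with a comparison of gaps, give the optimal orders. No angular parts, time changes or results on gradient systems are needed. The remaining estimates of \cite{V}, namely Propositions 2.9, 3.8, 4.3 and 6.2, are obtained with the same or better constants.

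Several ingredients are known. The passage from linear PDEs to the motion of zeros by evaluation at the zeros goes back to Calogero \cite{C1, C2}; see also \cite{CSV}. Steinerberger \cite{St} uses it for the class of operators considered below. He proves exponential convergence, with unspecified constants, for ODEs with an equilibrium. After a rescaling, his eigenfunction expansion also leads to the orders $t^{-1}$ and $t^{-3/2}$, again without explicit constants. Cuenca and McSwiggen \cite{CM} derive \eqref{B} from the heat equation by taking residues, and they prove the separation of the zeros and the convergence of $x(t)/\sqrt t$. The spectra in Lemmas \ref{spec-a} and \ref{spec-b} are classical \cite{ABCOP, AV}, and the idea of reading them off from a linearized polynomial equation can be found in \cite{Sa}. The equation for $x-y$ is familiar from couplings of Dyson Brownian motions \cite{BEYY}, and Lemma \ref{gap-a} is a deterministic form of the gap comparison in \cite{T, MV}. We have not seen the joint use of $x-y$ and $x+y$, or the resulting bounds, elsewhere.

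Our proofs quote only two things. One is the differential equation of each classical orthogonal polynomial, together with the fact that its zeros are simple and lie inside the interval of orthogonality \cite{S}. The other is that \eqref{A} and \eqref{B} have a solution for every starting point in $C_N$ \cite{VW}; this is needed only for the lower bounds.

Section 2 contains the interpolation identity and the general equivalence theorem. Sections 3 and 4 deal with the Hermite and Laguerre cases, Sections 5 and 6 with the two Jacobi cases, and Section 7 with the torus. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the euclidean scalar product and norm, $e_1,\ldots,e_N$ for the standard basis, and $\one:=(1,\ldots,1)$.

\section{The inverse heat equations}

Let $a,b$ be polynomials with $\deg a\le2$ and $\deg b\le1$, and put
$$A:=a(z)\partial_{zz}+b(z)\partial_z,\qquad V_i(x):=b(x_i)+2a(x_i)\sum_{j:\,j\ne i}\frac1{x_i-x_j}.$$
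The operator $A$ does not raise degrees. Let $c_l$ be the coefficient of $z^l$ in $Az^l$. For $x,v\in\mathbb C^N$ let
$$P_x(z):=\prod_{i=1}^N(z-x_i),\qquad (T_xv)(z):=\sum_{i=1}^N v_i\frac{P_x(z)}{z-x_i}.$$
By the product rule, $-T_x$ is the derivative of the map $x\mapsto P_x$.

\begin{lemma}\label{key}
If $x_1,\ldots,x_N$ are distinct, then $T_x$ maps $\mathbb C^N$ bijectively onto the polynomials of degree less than $N$, and
\begin{equation}\label{identity}
(A-c_N)P_x=T_xV(x).
\end{equation}
\end{lemma}

\begin{proof}
We have $(T_xv)(x_i)=v_iP_x'(x_i)$ with $P_x'(x_i)\ne0$, which gives the first claim. Both sides of \eqref{identity} have degree less than $N$. They agree at each $x_i$, because $P_x''(x_i)=2P_x'(x_i)\sum_{j:\,j\ne i}(x_i-x_j)^{-1}$.
\end{proof}

\begin{theorem}\label{heat}
Let $I\subset\mathbb C$. Assume that $a$ has no zero in $I$, or else that $I$ is a real interval and each zero $\xi\in I$ of $a$ is an endpoint of $I$ with $a'(\xi)b(\xi)>0$. Then for a path $x$ in $I^N$ and $H(t,z):=P_{x(t)}(z)$ the following are equivalent:
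\begin{enumerate}
\item[\rm(1)] For all $t>0$, the $x_i(t)$ are distinct, $a(x_i(t))\ne0$, and $x'(t)=V(x(t))$.
\item[\rm(2)] For all $t>0$, $H_t=-AH+c_NH$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $H_t=-T_xx'$. Whenever the $x_i(t)$ are distinct, Lemma \ref{key} gives
$$H_t+(A-c_N)H=T_x\bigl(V(x)-x'\bigr),$$
and this vanishes if and only if $x'=V(x)$.

It remains to show that (2) implies the first two conditions in (1). Fix $t>0$ and a zero $\xi$ of $H(t,\cdot)$ of order $n\ge1$. Then $H_t=-T_xx'$ is divisible by $(z-\xi)^{n-1}$. If $a(\xi)\ne0$ and $n\ge2$, then $(A-c_N)H$ has the exact order $n-2$ at $\xi$, contrary to (2). If $a(\xi)=0$, then each $x_i$ with $x_i(t)=\xi$ has an extremum at $t$, so that $x_i'(t)=0$, and $H_t$ is even divisible by $(z-\xi)^n$. But now $(A-c_N)H$ has the exact order $n-1$, as $(n-1)a'(\xi)+b(\xi)\ne0$. This again contradicts (2).
\end{proof}

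Since (2) is a linear system with constant coefficients for the coefficients of $H$, it extends to $t=0$ by continuity. The identity \eqref{identity} also yields the equilibria of Stieltjes and the linearization there.

\begin{corollary}\label{linear}
Let $\zeta_1,\ldots,\zeta_N$ be distinct with $AP_\zeta=c_NP_\zeta$. Then $V(\zeta)=0$, and the Jacobian $DV(\zeta)$ has the eigenvalues $c_N-c_l$, $l=0,\ldots,N-1$.
\end{corollary}

\begin{proof}
Lemma \ref{key} gives $V(\zeta)=0$. Differentiation of \eqref{identity} at $x=\zeta$ therefore leads to $(c_N-A)T_\zeta=T_\zeta\,DV(\zeta)$. In the basis $1,z,\ldots,z^{N-1}$, the operator $A$ is triangular with diagonal $c_0,\ldots,c_{N-1}$.
\end{proof}

\begin{remark}
The same identity lies behind the formulas for expectations in \cite{V}. Let $B^0,\ldots,B^N$ be independent Brownian motions, and suppose that
$$dY=\sqrt{2a(Y)}\,dB^0+b(Y)\,dt,\qquad dX^i=\sigma(X^i)\,dB^i+V_i(X)\,dt,$$
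where the $X^i_t$ are distinct for almost all $t$. As $P_x$ is affine in each $x_i$, It\^o's formula shows that $P_X(Y)$ has the drift $(AP_X-T_XV(X))(Y)=c_NP_X(Y)$. Hence $e^{-c_Nt}\prod_i(Y_t-X^i_t)$ is a local martingale, whatever $\sigma$ is. We do not pursue these applications.
\end{remark}

\section{The Hermite case}

Let $N\ge2$. We choose a notation which will also serve in the next section. Put $R:=\{e_j-e_i:\ i<j\}$, and $k_\alpha:=1$, $\alpha(x):=\langle\alpha,x\rangle$ for $\alpha\in R$. For $x,y$ in the interior of $C_N$ all $\alpha(x),\alpha(y)$ are positive, and we define
\begin{equation}\label{FL}
F(x):=\sum_{\alpha\in R}\frac{k_\alpha\,\alpha}{\alpha(x)},\qquad
L(x,y):=\sum_{\alpha\in R}\frac{k_\alpha\,\alpha\alpha^{T}}{\alpha(x)\alpha(y)},\qquad
\kappa:=\sum_{\alpha\in R}k_\alpha .
\end{equation}
Then \eqref{A} reads $x'=F(x)$, and $\kappa=N(N-1)/2$. The matrix $L(x,y)$ is positive semidefinite, and
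\begin{equation}\label{swap}
L(x,y)\,y=F(x),\qquad L(x,y)\,x=F(y),\qquad DF(x)=-L(x,x).
\end{equation}
As $\langle F(x),x\rangle=\kappa$, every solution satisfies
\begin{equation}\label{norm}
\|x(t)\|^2=\|x(0)\|^2+2\kappa t.
\end{equation}
Moreover, $F(x)\perp\one$, so that $\langle x(t),\one\rangle$ is constant.

For $a=1/2$ and $b=-\lambda z$ we have $V(x)=F(x)-\lambda x$ and $c_l=-\lambda l$. Theorem \ref{heat} thus turns into Theorems 2.12 and 2.18 of \cite{V}:

\begin{theorem}\label{heat-a}
Let $\lambda\ge0$. A path $x$ in $C_N$ is a solution of $x'=F(x)-\lambda x$ if and only if $H(t,z):=\prod_i(z-x_i(t))$ satisfies
$$H_t=-\bigl(\tfrac12H_{zz}-\lambda zH_z\bigr)-N\lambda H.$$
\end{theorem}

We turn to the special solutions. Let $\zeta_1<\ldots<\zeta_N$ be the zeros of the Hermite polynomial of degree $N$, which solves $\frac12f''-zf'=-Nf$, and put $S:=L(\zeta,\zeta)$. For $\lambda=1$ we have $DV(\zeta)=-S-\mathrm{Id}$, so Corollary \ref{linear} gives:

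\begin{lemma}\label{spec-a}
$F(\zeta)=\zeta$, and $S$ has the eigenvalues $0,1,\ldots,N-1$.
\end{lemma}

It follows that $\zeta\perp\one$ and $\|\zeta\|^2=\kappa$, and that $\mu\one+\sqrt{2t+t_0}\,\zeta$ solves \eqref{A} for all $\mu\in\mathbb R$ and $t_0\ge0$. The next statement contains Lemma 2.5 and Proposition 2.9 of \cite{V} as the cases $\lambda=0$ and $\lambda=\kappa$.

\begin{proposition}\label{contract}
Let $\lambda\ge0$. Any two solutions $x,y$ of $x'=F(x)-\lambda x$ satisfy $\|x(t)-y(t)\|\le e^{-\lambda(t-u)}\|x(u)-y(u)\|$ for $0\le u\le t$.
\end{proposition}

\begin{proof}
By \eqref{swap}, $r:=x-y$ solves $r'=-L(x,y)r-\lambda r$. Hence $(\|r\|^2)'\le-2\lambda\|r\|^2$.
\end{proof}

For the optimal order of convergence we need one more fact: gaps which start below those of a special solution stay below them.

\begin{lemma}\label{gap-a}
Let $x$ solve \eqref{A}, and let $\alpha(x(0))\le m\,\alpha(\zeta)$ for all $\alpha\in R$. Then $\alpha(x(t))\le\sqrt{m^2+2t}\;\alpha(\zeta)$ for all $\alpha\in R$ and $t\ge0$.
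\end{lemma}

\begin{proof}
Call the vectors $e_{i+1}-e_i$ simple, and let $M(t)$ be the maximum of $\alpha(x(t))/\alpha(\zeta)$ over the simple $\alpha$. Each $\beta\in R$ is a sum of simple vectors, so $\beta(x)\le M\beta(\zeta)$. For $\alpha=e_{i+1}-e_i$ we have
\begin{equation}\label{gap}
\alpha(x)\,\alpha(F(x))=2-\sum_{l\ne i,i+1}\frac{\alpha(x)^2}{(x_{i+1}-x_l)(x_i-x_l)}.
\end{equation}
Each subtracted term has the form $\alpha(x)^2/(\beta(x)\gamma(x))$ with $\beta,\gamma\in R$. If $\alpha(x)=M\alpha(\zeta)$, such a term is at least as large as its value at $\zeta$. In this case
$$\tfrac12\bigl(\alpha(x)^2\bigr)'=\alpha(x)\,\alpha(F(x))\le\alpha(\zeta)\,\alpha(F(\zeta))=\alpha(\zeta)^2.$$
The continuous function $M^2$ thus has a right derivative of at most $2$ at every $t>0$, and $M(t)^2\le m^2+2t$ follows.
\end{proof}

\begin{theorem}\label{conv-a}
Let $x,y$ be solutions of \eqref{A} with
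$$\langle x(0),\one\rangle=\langle y(0),\one\rangle=:N\mu\qquad\text{and}\qquad\|x(0)\|=\|y(0)\|.$$
Put $\rho:=\|x(0)-\mu\one\|$. If $\rho=0$, then $x=y$. Otherwise, for all $t\ge0$,
\begin{equation}\label{weak-a}
\|x(t)-y(t)\|\le\|x(0)-y(0)\|\,\Bigl(1+\frac{N(N-1)t}{\rho^2}\Bigr)^{-\frac1{2(N-1)}}
\end{equation}
and
\begin{equation}\label{sharp-a}
\|x(t)-y(t)\|\le\sqrt2\,\|x(0)-y(0)\|\,\Bigl(1+\frac{N(N-1)t}{\rho^2}\Bigr)^{\frac12}\Bigl(1+\frac{2t}{(N-1)\rho^2}\Bigr)^{-\frac32}.
\end{equation}
For every solution $x$, this applies to $y(t)=\mu\one+\sqrt{2t+\rho^2/\kappa}\;\zeta$.
\end{theorem}

\begin{proof}
After subtracting $\mu\one$ we may assume that $x,y\perp\one$ and $\|x(0)\|=\|y(0)\|=\rho$. The case $\rho=0$ is covered by Proposition \ref{contract}. Put $r:=x-y$, $s:=x+y$ and $L:=L(x,y)$. By \eqref{swap},
\begin{equation}\label{pair}
r'=-Lr,\qquad s'=Ls.
\end{equation}
We may assume $r(t)\ne0$. Then $r\ne0$ on $[0,t]$ by Proposition \ref{contract}.

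We have $\alpha(x)\alpha(y)\le2\|x\|\|y\|=2(\rho^2+2\kappa t)$ and $\sum_\alpha\alpha(r)^2=N\|r\|^2$. Hence
$$(\log\|r\|)'=-\frac{\langle r,Lr\rangle}{\|r\|^2}\le-\frac N{2(\rho^2+2\kappa t)},$$
and integration gives \eqref{weak-a}.

For \eqref{sharp-a} we first note that $N\langle x,y\rangle=\sum_\alpha\alpha(x)\alpha(y)\ge0$, and that $\|x\|=\|y\|$ at all times by \eqref{norm}. Therefore
\begin{equation}\label{s}
r\perp s\qquad\text{and}\qquad\sqrt2\,\|x\|\le\|s\|\le2\|x\|.
\end{equation}
By Lemma \ref{spec-a}, $\alpha(v)^2/\alpha(\zeta)^2\le\langle v,Sv\rangle\le(N-1)\|v\|^2$ for all $v\in\mathbb R^N$. So Lemma \ref{gap-a} applies to $x$ and $y$ with $m^2:=(N-1)\rho^2$, and we get $L\ge S/(m^2+2t)$ in the sense of quadratic forms.

As $S\one=0$, the eigenvalues of $S$ on $\one^\perp$ are $1,\ldots,N-1$. With a unit eigenvector $e$ for the eigenvalue $1$, we thus have $\langle v,Sv\rangle\ge2\|v\|^2-\langle v,e\rangle^2$ on $\one^\perp$. The vectors $\hat r:=r/\|r\|$ and $\hat s:=s/\|s\|$ in $\one^\perp$ are orthonormal, so \eqref{pair} and Bessel's inequality yield
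\begin{equation}\label{fan}
-\Bigl(\log\frac{\|r\|}{\|s\|}\Bigr)'=\langle\hat r,L\hat r\rangle+\langle\hat s,L\hat s\rangle
\ge\frac{4-\langle\hat r,e\rangle^2-\langle\hat s,e\rangle^2}{m^2+2t}\ge\frac3{m^2+2t}.
\end{equation}
(This is Ky Fan's minimum principle for two vectors.) Integration gives
$$\|r(t)\|\le\|r(0)\|\,\frac{\|s(t)\|}{\|s(0)\|}\,\Bigl(1+\frac{2t}{m^2}\Bigr)^{-3/2},$$
and \eqref{sharp-a} follows from \eqref{s} and \eqref{norm}.
\end{proof}

\begin{remark}\label{false-a}
\begin{enumerate}
\item[\rm(1)] For $N\ge3$ the order $t^{-1}$ in \eqref{sharp-a} is optimal. Indeed, for a solution $x\perp\one$ we have $(\sum_ix_i^3)'=3\sum_{i<j}(x_i+x_j)=0$, while $\sum_iy_i^3=0$ for the special solution $y$ by the symmetry of the Hermite zeros. The gradient of $\sum_iv_i^3$ has norm at most $3\|v\|^2$. By the mean value theorem and \eqref{norm},
$$\|x(t)-y(t)\|\ge\frac{|\sum_ix_i(0)^3|}{3(\rho^2+N(N-1)t)}.$$
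The numerator is positive for $x(0)=(-1,\ldots,-1,N-1)$ and all nearby points. Hence the bound of order $\sqrt t\,e^{-c\sqrt t}$ in \cite[Theorem 2.11]{V} fails for every $N\ge3$. For $N=2$ its hypotheses force $x=y$.

\item[\rm(2)] Here is an explicit example. The polynomial $H=z^3-(3t+7)z-6$ solves $H_t=-\frac12H_{zz}$ and has positive discriminant for $t\ge0$. Its ordered zeros therefore solve \eqref{A}, and their sum is $0$. The middle zero lies in $[-1,0[$, so that $|x_2|=6/(3t+7-x_2^2)\ge6/(3t+7)$. The special solution has $y_2=0$.

\item[\rm(3)] The error in \cite{V} lies in the time change of Lemma 2.6 there. The function $\phi:=x/\|x\|$ satisfies $\phi'=\|x\|^{-2}(F(\phi)-\kappa\phi)$. The time which makes this autonomous is $\tau=\kappa^{-1}\log(\|x(t)\|/\|x(0)\|)$, and it grows like $\log t$ rather than $\sqrt t$. With this $\tau$, the gain $e^{-\kappa\tau}$ from Proposition \ref{contract} just cancels the growth of $\|x(t)\|$.
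\end{enumerate}
\end{remark}

\section{The Laguerre case}

Let $N\ge1$ and $\nu>0$. Now $R$ consists of the vectors $e_j\pm e_i$ ($i<j$) with $k_\alpha=1$ and the vectors $e_i$ with $k_\alpha=\nu$. With the definitions \eqref{FL}, the ODE \eqref{B} reads $x'=F(x)$, and $\kappa=N(N+\nu-1)$. Formulas \eqref{swap} and \eqref{norm} remain valid, and so does Proposition \ref{contract} with its proof. This gives Lemma 3.5 and Proposition 3.8 of \cite{V}.

\begin{theorem}\label{heat-b}
Let $\lambda\ge0$. A path $x$ in $C_N$ is a solution of $x'=F(x)-\lambda x$ if and only if $H(t,z):=\prod_i(z^2-x_i(t)^2)$ satisfies
$$H_t=-\Bigl(\frac12H_{zz}+\frac{\nu-1/2}zH_z-\lambda zH_z\Bigr)-2N\lambda H.$$
\end{theorem}

\begin{proof}
In the variable $w=z^2$, the operator in brackets is $A=2w\partial_{ww}+(2\nu-2\lambda w)\partial_w$. Here $c_l=-2\lambda l$ and $a'(0)b(0)=4\nu>0$. For $u_i:=x_i^2$ we have
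\begin{equation}\label{square}
V_i(u)=2x_i\bigl(F_i(x)-\lambda x_i\bigr).
\end{equation}
The claim is thus Theorem \ref{heat} for the path $u$ and $I=[0,\infty[$.
\end{proof}

For $\lambda=0$ this is Theorem 3.10 of \cite{V}. The version for $\lambda>0$ is printed there with $N\lambda$ in place of $2N\lambda$; the coefficient of $z^{2N}$ shows that this is a misprint.

Let $\zeta_1<\ldots<\zeta_N$ be the positive square roots of the zeros of the Laguerre polynomial $L_N^{(\nu-1)}$, which solves $wf''+(\nu-w)f'=-Nf$, and put $S:=L(\zeta,\zeta)$.

\begin{lemma}\label{spec-b}
$F(\zeta)=\zeta$, and $S$ has the eigenvalues $1,3,\ldots,2N-1$. Moreover, Lemma \ref{gap-a} holds for the solutions of \eqref{B}.
\end{lemma}

\begin{proof}
Take $\lambda=1$. By Corollary \ref{linear}, $V$ vanishes at $(\zeta_1^2,\ldots,\zeta_N^2)$, and its Jacobian there has the eigenvalues $-2,-4,\ldots,-2N$. By \eqref{square}, $F(\zeta)=\zeta$, and this Jacobian is conjugate to $-S-\mathrm{Id}$ via the diagonal matrix with entries $2\zeta_i$.

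For the last claim, call $e_1$ and the $e_{i+1}-e_i$ simple. Again each $\beta\in R$ is a sum of simple vectors. In place of \eqref{gap} we have, for $\alpha=e_1$ and $\alpha=e_{i+1}-e_i$ respectively,
\begin{align*}
\alpha(x)\,\alpha(F(x))&=\nu-\sum_{l>1}\frac{2\alpha(x)^2}{(x_l-x_1)(x_l+x_1)},\\
\alpha(x)\,\alpha(F(x))&=2-\frac{\nu\,\alpha(x)^2}{x_ix_{i+1}}-\sum_{l\ne i,i+1}\ \sum_{\pm}\frac{\alpha(x)^2}{(x_{i+1}\pm x_l)(x_i\pm x_l)}.
\end{align*}
Each subtracted term is a positive multiple of some $\alpha(x)^2/(\beta(x)\gamma(x))$ with $\beta,\gamma\in R$. Together with $F(\zeta)=\zeta$, this is all that the proof of Lemma \ref{gap-a} uses.
\end{proof}

\begin{theorem}\label{conv-b}
Let $x,y$ be solutions of \eqref{B} with $\|x(0)\|=\|y(0)\|=:\rho$. If $\rho=0$, then $x=y$. Otherwise, for all $t\ge0$,
$$\|x(t)-y(t)\|\le\sqrt2\,\|x(0)-y(0)\|\,\Bigl(1+\frac{2N(N+\nu-1)t}{\rho^2}\Bigr)^{\frac12}\Bigl(1+\frac{2\min(1,\nu)\,t}{(2N-1)\rho^2}\Bigr)^{-2}.$$
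For every solution $x$, this applies to $y(t)=\sqrt{2t+\rho^2/\kappa}\;\zeta$.
\end{theorem}

\begin{proof}
Define $r,s,L$ as before. By Proposition \ref{contract} we may assume that $\rho>0$ and $r\ne0$ on $[0,t]$. Then \eqref{pair} holds, and so does \eqref{s}, because all coordinates are nonnegative. From
$$k_\alpha\,\alpha(v)^2/\alpha(\zeta)^2\le\langle v,Sv\rangle\le(2N-1)\|v\|^2$$
and the gap comparison we get $L\ge S/(m^2+2t)$ with $m^2:=(2N-1)\rho^2/\min(1,\nu)$. If $e$ is a unit eigenvector of $S$ for the eigenvalue $1$, then $\langle v,Sv\rangle\ge3\|v\|^2-2\langle v,e\rangle^2$ on $\mathbb R^N$. The last numerator in \eqref{fan} therefore becomes $6-2=4$. Integration, \eqref{s} and \eqref{norm} finish the proof.
\end{proof}

\begin{remark}
For $N\ge2$ the order $t^{-3/2}$ is optimal. By \eqref{B},
$$\Bigl(\sum_ix_i^4\Bigr)'=8\sum_{i<j}(x_i^2+x_j^2)+4\nu\|x\|^2=\bigl(8(N-1)+4\nu\bigr)\|x\|^2.$$
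Hence $\delta:=\sum_i(x_i^4-y_i^4)$ is constant for $x,y$ as in the theorem, and the mean value theorem gives
$$\|x(t)-y(t)\|\ge\frac{|\delta|}{4(\rho^2+2\kappa t)^{3/2}}.$$
For $x(0)=e_N$ and the special solution $y$ we have $\delta>0$, since $y(0)$ is a unit vector with $N\ge2$ positive coordinates. In particular, \cite[Theorem 3.9]{V} fails for every $N\ge2$.
\end{remark}

\section{The Jacobi case}

Let $N\ge1$, $p_0:=p-N+1>0$ and $q_0:=q-N+1>0$. As $1-x_ix_j=1-x_i^2+x_i(x_i-x_j)$, the ODE \eqref{J} is $x'=V(x)$ for
$$a=1-z^2,\qquad b=p_0(1-z)-q_0(1+z),\qquad c_N=-N(p+q-N+1).$$
At the endpoints, $a'(1)b(1)=4q_0>0$ and $a'(-1)b(-1)=4p_0>0$. So Theorem \ref{heat} gives Theorem 4.4 of \cite{V}:

\begin{theorem}
A path $x$ in $C_N$ is a solution of \eqref{J} if and only if $H(t,z):=\prod_i(z-x_i(t))$ satisfies
$$H_t=-\Bigl((1-z^2)H_{zz}+\bigl(p-q-(p+q-2N+2)z\bigr)H_z\Bigr)-N(p+q-N+1)H.$$
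\end{theorem}

The Jacobi polynomial $P_N^{(q-N,\,p-N)}$ solves $Af=c_Nf$. By Corollary \ref{linear}, the vector $\zeta$ of its ordered zeros is a stationary solution. As in \cite{V}, we measure distances in the coordinates $\tau_i=\arccos x_i$.

\begin{theorem}\label{conv-j}
Let $\tau,\tilde\tau$ belong to two solutions of \eqref{J}. Then for all $t\ge0$,
$$\|\tau(t)-\tilde\tau(t)\|\le e^{-ct}\|\tau(0)-\tilde\tau(0)\|\qquad\text{with}\qquad c:=\frac{p+q}2+\sqrt{p_0q_0}.$$
In particular, every solution tends to $\zeta$.
\end{theorem}

\begin{proof}
Since $\cot\frac{u-v}2+\cot\frac{u+v}2=\frac{2\sin u}{\cos v-\cos u}$, the ODE becomes $\tau'=G(\tau)$ on the convex set $\{\pi>\tau_1>\ldots>\tau_N>0\}$, with
$$G_i(\tau)=q_0\cot\frac{\tau_i}2-p_0\tan\frac{\tau_i}2+\sum_{j:\,j\ne i}\ \sum_\pm\cot\frac{\tau_i\pm\tau_j}2.$$
We estimate the first sum below by the Cauchy-Schwarz inequality and the second by $\sin^2\le1$:
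\begin{align*}
-\langle v,DG(\tau)v\rangle&=\sum_i\Bigl(\frac{q_0}{\sin^2(\tau_i/2)}+\frac{p_0}{\cos^2(\tau_i/2)}\Bigr)\frac{v_i^2}2+\sum_{i<j}\sum_\pm\frac{(v_i\pm v_j)^2}{2\sin^2((\tau_i\pm\tau_j)/2)}\\
&\ge\Bigl(\frac{(\sqrt{p_0}+\sqrt{q_0})^2}2+N-1\Bigr)\|v\|^2=c\|v\|^2.
\end{align*}
For $v=\tau-\tilde\tau$, integration over the segment from $\tilde\tau$ to $\tau$ gives $(\|v\|^2)'\le-2c\|v\|^2$.
\end{proof}

This contains Proposition 4.3 of \cite{V}, whose rate $(p+q+2\min(p,q)+2-2N)/4$ is at most $(p+q)/2$.

\section{The noncompact Jacobi case}

For $p,q>N-1$ and $I=[1,\infty[$ consider the ODE
\begin{equation}\label{NC}
x_i'=(q-p)+(p+q)x_i+2\sum_{j:\,j\ne i}\frac{x_ix_j-1}{x_i-x_j}.
\end{equation}
Its data $a,b,c_N$ are the negatives of those in Section 5. Thus $a'(1)b(1)=4q_0>0$ as before, and Theorem \ref{heat} applies.

\begin{theorem}
A path $x$ in $C_N$ is a solution of \eqref{NC} if and only if $H(t,z):=\prod_i(z-x_i(t))$ satisfies
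$$H_t=-\Bigl((z^2-1)H_{zz}+\bigl(q-p+(p+q-2N+2)z\bigr)H_z\Bigr)+N(p+q-N+1)H.$$
\end{theorem}

This is Theorem 5.2 of \cite{V}. The term with $H_z$ is printed there with the opposite sign, which the coefficient of $z^N$ shows to be a misprint.

\section{The torus case}

Let $N\ge2$. On $C_N:=\{x\in\mathbb R^N:\ x_1\le\ldots\le x_N\le x_1+2\pi\}$ we consider
\begin{equation}\label{T}
x_j'=G_j(x):=\sum_{l:\,l\ne j}\cot\frac{x_j-x_l}2.
\end{equation}
For the points $w_j:=e^{ix_j}$ of the unit circle $\mathbb T$ this reads
\begin{equation}\label{Tw}
w_j'=-w_j\sum_{l:\,l\ne j}\frac{w_j+w_l}{w_j-w_l}=(N-1)w_j-2w_j^2\sum_{l:\,l\ne j}\frac1{w_j-w_l}.
\end{equation}
Here $a=-z^2$ has no zero on $I=\mathbb T$, $b=(N-1)z$, and $c_N=0$. Theorem \ref{heat} gives Theorem 6.4 of \cite{V}:

\begin{theorem}
A path $w$ in $\mathbb T^N$ has distinct coordinates and satisfies \eqref{Tw} for all $t>0$ if and only if $H(t,z):=\prod_j(z-w_j(t))$ satisfies
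$$H_t=z^2H_{zz}-(N-1)zH_z.$$
\end{theorem}

Since $A(z^N-\omega)=0$ for $\omega\in\mathbb T$, the equidistant configurations are stationary by Corollary \ref{linear}. We finally recover Proposition 6.2 of \cite{V}.

\begin{theorem}
Let $x,y$ be solutions of \eqref{T} with $\langle x(0),\one\rangle=\langle y(0),\one\rangle$. Then for all $t\ge0$,
$$\|x(t)-y(t)\|\le e^{-Nt/2}\|x(0)-y(0)\|.$$
In particular, every solution tends to the equidistant configuration with the same sum of coordinates.
\end{theorem}

\begin{proof}
As $G\perp\one$, the vector $v:=x-y$ stays in $\one^\perp$. At every interior point $u$ of the convex set $C_N$ we therefore have
$$-\langle v,DG(u)v\rangle=\sum_{j<l}\frac{(v_j-v_l)^2}{2\sin^2((u_j-u_l)/2)}\ge\frac N2\|v\|^2.$$
Integration over the segment from $y$ to $x$ gives $(\|v\|^2)'\le-N\|v\|^2$.
\end{proof}

\begin{thebibliography}{ABCOP}

\bibitem[ABCOP]{ABCOP} S. Ahmed, M. Bruschi, F. Calogero, M.A. Olshanetsky, A.M. Perelomov, Properties of the zeros of the classical polynomials and of the Bessel functions. \textit{Nuovo Cimento B} 49 (1979), 173--199.

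\bibitem[AV]{AV} S. Andraus, M. Voit, Central limit theorems for multivariate Bessel processes in the freezing regime II: The covariance matrices. \textit{J. Approx. Theory} 246 (2019), 65--84.

\bibitem[BEYY]{BEYY} P. Bourgade, L. Erd\H{o}s, H.-T. Yau, J. Yin, Fixed energy universality for generalized Wigner matrices. \textit{Comm. Pure Appl. Math.} 69 (2016), 1815--1881.

\bibitem[C1]{C1} F. Calogero, Motion of poles and zeros of special solutions of nonlinear and linear partial differential equations and related ``solvable'' many-body problems. \textit{Nuovo Cimento B} 43 (1978), 177--241.

\bibitem[C2]{C2} F. Calogero, Classical Many-Body Problems Amenable to Exact Treatments. Springer, Berlin, 2001.

\bibitem[CSV]{CSV} G. Csordas, W. Smith, R.S. Varga, Lehmer pairs of zeros, the de Bruijn-Newman constant $\Lambda$, and the Riemann hypothesis. \textit{Constr. Approx.} 10 (1994), 107--129.

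\bibitem[CM]{CM} C. Cuenca, C. McSwiggen, The rectangular finite free heat flow. Preprint 2026, arXiv:2606.06859.

\bibitem[MV]{MV} O. Mangoubi, N.K. Vishnoi, Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations. arXiv:2306.16648.

\bibitem[Sa]{Sa} R. Sasaki, Perturbations around the zeros of classical orthogonal polynomials. arXiv:1411.3045.

\bibitem[St]{St} S. Steinerberger, Electrostatic interpretation of zeros of orthogonal polynomials. arXiv:1804.09697.

\bibitem[S]{S} G. Szeg\H{o}, Orthogonal Polynomials. American Mathematical Society, Providence, 4th edition, 1975.

\bibitem[T]{T} L.-C. Tsai, Infinite dimensional stochastic differential equations for Dyson's model. arXiv:1405.6692.

\bibitem[V]{V} M. Voit, On the differential equations of frozen Calogero-Moser-Sutherland particle models. arXiv:2312.02685, version of December 2023.

\bibitem[VW]{VW} M. Voit, J.H.C. Woerner, The differential equations associated with Calogero-Moser-Sutherland particle models in the freezing regime. \textit{Hokkaido Math. J.} 51 (2022), 153--174.

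\end{thebibliography}
\end{document}
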